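# Polynomial bounds on the fluctuations of the Proximal Point Algorithm in $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<\infty$, $p\neq 2$, and let $A$ be an m-accretive operator in the real space $\ell^p$ with a zero $z$. We show that every coordinate of the proximal point algorithm started at $x_0$ has at most $C_p(\|x_0-z\|/\varepsilon)^{\kappa_p}$ fluctuations of size $\varepsilon$. The constants depend only on $p$, and the positive step sizes are arbitrary. In dimension $d$ this bounds the fluctuations in norm by a polynomial in $d$ and $\|x_0-z\|/\varepsilon$. If $p$ is not an even integer, m-accretivity can be weakened to a range condition on a closed convex set. Both restrictions on $p$ are necessary.

**Keywords:** Accretive operators, proximal point algorithm, fluctuations, metastability, $\ell^p$-spaces.

**Mathematics Subject Classification (2010):** 47H06, 47J25, 46B04, 03F10

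## 1 Introduction

The Proximal Point Algorithm (PPA) approximates a zero of an accretive operator by applying its resolvents one after the other. In uniformly convex spaces with a Fréchet differentiable norm it converges weakly if the step sizes are not too small [3, 5, 17]. Kohlenbach [11] obtained rates of convergence in uniformly convex spaces under a regularity assumption on the operator. Without such an assumption no computable rate exists, even on the real line [15]. For boundedly compact domains he gave a rate of metastability instead. It needs a lower bound on the step sizes, and it is an iteration whose length is a modulus of total boundedness, hence exponential in the dimension.

Between a rate of convergence and a rate of metastability lies a bound on the number of $\varepsilon$-fluctuations [12]. Such bounds are known for linear ergodic averages in uniformly convex spaces [1]. For the PPA, a slow rotation of the Euclidean plane shows that no bound independent of the operator exists in Hilbert space.

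In this paper we show that the other real spaces $\ell^p$, $1<p<\infty$, behave differently. For an m-accretive operator with a zero $z$, each coordinate of the PPA has at most $C_p(\|x_0-z\|/\varepsilon)^{\kappa_p}$ fluctuations of size $\varepsilon$, whatever the dimension and the step sizes (Theorem 11). No compactness or regularity is assumed. For $p$ not an even integer, a range condition on a closed convex set suffices. In these settings, with dimension $d$, we get a rate of metastability that is independent of the step sizes and has polynomially many iterations (Corollary 12). Polynomial growth in $1/\varepsilon$ and in $d$ cannot be avoided (Remark 14). We have not tried to optimize $\kappa_p$.

That the absence of well-placed Euclidean planes restricts the dynamics of contractions goes back to Lyubich [14]. Lemmens and van Gaans [13] used this for nonexpansive maps in finite dimension, and Glück [9] for linear semigroups on $\ell^p$ and $L^p$; see also [8]. These results are qualitative. We use quantitative forms of Bruck's near-affinity lemma [4] and of the Plotkin–Rudin equimeasurability theorem [16, 18], and for even $p$ we pass to the dual space, as in [9]. Variable step sizes are handled by Kobayashi's recursion [10], read as a random walk in the spirit of [6].

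The main difficulty is that the fluctuations can take place on unboundedly many time scales. Proposition 9 bounds their number on one scale. Proposition 10 shows that a single slow fluctuation leaves room for only polynomially many much faster ones.

## 2 Main Results

Throughout, $1<p<\infty$ and $X$ is the real space $\ell^p$ over a finite or countable index set. We write $x(i)$ for the coordinates of $x$, $q$ for the conjugate exponent, and $\bar p:=\max\{2,p\}$.

An operator $A\subseteq X\times X$ is accretive if $\|x-y\|\le\|x-y+\lambda(u-v)\|$ for all $(x,u),(y,v)\in A$ and $\lambda>0$. Its resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$ are then nonexpansive. Our hypothesis is:

**(H)** $A$ is accretive and has a zero, $K$ is a closed convex set with $D(A)\subseteq K\subseteq\bigcap_{\lambda>0}R(I+\lambda A)$, and either $p$ is not an even integer, or $p\ge4$ and $K=X$.

The case $K=X$ is that of m-accretive operators. For arbitrary $\gamma_n>0$ the PPA is
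$$(*)\qquad x_n:=J_{\gamma_nA}x_{n-1}\quad(n\ge1),\qquad x_0\in K .$$
Put $t_n:=\sum_{k\le n}\gamma_k$ and $\sigma_n:=(\sum_{k\le n}\gamma_k^2)^{1/2}$. Let $n(t)$ be the least $n$ with $t_n\ge t$.

**Definition 1.** A sequence $(y_n)$ in a normed space has *at most $B$ $\varepsilon$-fluctuations* if $r\le B$ whenever $k_1<l_1\le k_2<l_2\le\dots\le k_r<l_r$ and $\|y_{k_j}-y_{l_j}\|\ge\varepsilon$ for all $j$.

Until Theorem 11 we assume (H), $0\in A0$ and $\|x_0\|\le1$. Then $(\|x_n\|)$ is nonincreasing, and every segment of $(x_n)$ is again a sequence of this kind. The letters $c\le 1\le C$ denote positive constants which depend only on $p$ and may change from one occurrence to the next.

By the uniform convexity inequalities for $\ell^p$ (see [2]),
$$\Big\|\frac{x+y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2-c\|x-y\|^{\bar p}\qquad(\|x\|,\|y\|\le2).\tag{1}$$

**Lemma 2.** *(i) $\|x_{n-1}-x_n\|^{\bar p}\le C(\|x_{n-1}\|^p-\|x_n\|^p)$.*

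*(ii) Let $x,y,w$ be in the unit ball, $\theta\in[0,1]$ and $\zeta\ge0$. If $\|w-x\|\le\theta\|y-x\|+\zeta$ and $\|w-y\|\le(1-\theta)\|y-x\|+\zeta$, then $\|w-(1-\theta)x-\theta y\|\le C\zeta^{1/\bar p}$.*

**Proof:** (i) Accretivity gives $\|x_n\|\le\|(x_n+x_{n-1})/2\|$. Now use (1).

(ii) We may assume $\zeta\le1$. Put $v:=y-x$ and $e:=w-x-\theta v$. By (1),
$$\|\theta v+e/2\|\le\theta\|v\|+\zeta-c\|e\|^{\bar p}.$$
Also $\|(1-\theta)v-e/2\|\le(1-\theta)\|v\|+\zeta$. Adding these gives $c\|e\|^{\bar p}\le2\zeta$. □

The next estimate is a Banach space form of one due to Brézis and Lions [3].

**Proposition 3.** *$\|x_n-x_{n-1}\|\le2\gamma_n/\sigma_n$. Hence, if $k<l$ and $\|x_l-x_k\|\ge\varepsilon$ with $0<\varepsilon\le1$, then $\sigma_l\le3(t_l-t_k)/\varepsilon$.*

**Proof:** For $n,m\ge1$, accretivity with $\lambda=\gamma_n\gamma_m/(\gamma_n+\gamma_m)$ shows that $a_{n,m}:=\|x_n-x_m\|$ satisfies
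$$(\gamma_n+\gamma_m)a_{n,m}\le\gamma_ma_{n-1,m}+\gamma_na_{n,m-1}.$$
Let $\varphi_n(t):=\prod_{k\le n}(1-\mathrm i\gamma_kt)^{-1}$. The products $\varphi_n\overline{\varphi_m}$ satisfy this recursion with equality, and therefore so do
$$b_{n,m}:=\frac2\pi\int_0^\infty\operatorname{Im}\big(\varphi_n(t)\overline{\varphi_m(t)}\big)\frac{dt}t .$$
We have $b_{n,n}=0$. For $n\ge1$ we have $b_{n,0}=1$, since $\varphi_n$ is the characteristic function of a positive random variable. By induction, $a_{n,m}\le2b_{n,m}$ for $n\ge m$. Moreover,
$$b_{n,n-1}=\frac{2\gamma_n}\pi\int_0^\infty|\varphi_n|^2\,dt\le\frac{2\gamma_n}\pi\int_0^\infty\frac{dt}{1+\sigma_n^2t^2}=\frac{\gamma_n}{\sigma_n}.$$
For the last claim, note that $\varepsilon\le2(t_l-t_k)/\sigma_{k+1}$ and $\sigma_l\le\sigma_{k+1}+t_l-t_k$. □

The recursion above defines a *walk* on $\mathbb N^2$. From $(n,m)$ with $n,m\ge1$ it moves to $(n-1,m)$ with probability $\gamma_m/(\gamma_n+\gamma_m)$, and otherwise to $(n,m-1)$. We stop it on entering a set $B$ that contains both axes, and denote the exit point by $(N,M)$. Running the walk *to level $k$* means taking $B=\{(n,m):n\le k\text{ or }m=0\}$.

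**Lemma 4.** *Consider a finite sequence $x_0,\dots,x_{n^*}$ and put $\sigma:=\sigma_{n^*}$. Let $W,W'\subseteq(0,t_{n^*}]$ be intervals of length $H$, and let $U$ be uniform on $W$. For $k\le l\le n^*$, run the walk from $(l,n(U))$ to level $k$. There is a real random variable $U'$ with density at most $1/H$ such that $(N,M)=(k,n(U'))$ whenever $U'\in W'$, and:*

*(i) if $k=n(s')$, $l=n(s)$ and $W'=W-(s-s')$, where $0\le s'\le s$, then*
$$\mathbb E|U'-U+s-s'|\le6\sigma,\qquad\mathbb P(U'\notin W')\le8\sqrt{\sigma/H};$$

*(ii) if $W'=W=(t_{k^*},t_{l^*}]$ for some indices $k^*<l^*$, then $\mathbb P(U'\notin W')\le(t_l-t_k)/H$.*

*In particular, for every bounded function $f$,*
$$\Big|\mathbb Ef(N,M)-\frac1H\int_{W'}f(k,n(u))\,du\Big|\le2\|f\|_\infty\,\mathbb P(U'\notin W').\tag{2}$$

**Proof:** Put $\gamma_m:=\sigma/(2+|m|)$ and $t_{m-1}:=t_m-\gamma_m$ for $m\le0$. The walk is the jump chain of two independent processes, each of which jumps from $m$ to $m-1$ at rate $1/\gamma_m$.

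Let $\tau$ be the time the first process needs to get from $l$ to $k$. It has mean $t_l-t_k$ and variance at most $\sigma^2$. Let $Y(u)$ be the second process, with $Y(0)=n(U)$, and choose $U'$ uniformly in $(t_{Y(\tau)-1},t_{Y(\tau)}]$.

The probabilities $\pi_m(u):=\mathbb P(Y(u)=m)$ satisfy $\dot\pi_m=\pi_{m+1}/\gamma_{m+1}-\pi_m/\gamma_m$. By downward induction on $m$, the initial bound $\pi_m\le\gamma_m/H$ persists. Hence $U'$ has density at most $1/H$, which gives (2). In case (ii), mass leaves $W$ at rate at most $1/H$, so $\mathbb P(U'\notin W)\le\mathbb E\tau/H$.

For (i), the process $t_{Y(u)}-t_{Y(0)}+u$ is a martingale with quadratic variation at most $2\sigma^2$. Together with the variance of $\tau$ and three rounding errors of size at most $\sigma$, this gives the first estimate. If $U'\notin W'$, then either $U$ is within $\sqrt{\sigma H}$ of an end of $W$, or $|U'-U+s-s'|\ge\sqrt{\sigma H}$. The second estimate follows from Markov's inequality. □

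For $x,y$ in the unit ball write $(x(i),y(i))=\rho_i(\cos\omega_i,\sin\omega_i)$ with $\rho_i\ge0$, and define a measure on the circle $\mathbb T:=\mathbb R/\pi\mathbb Z$ by
$$\nu_{x,y}:=\sum_i\rho_i^p\,\delta_{\omega_i}.$$
Its mass is at most $C$. For Lipschitz functions $g$ on $\mathbb T$ let $\|g\|:=\|g\|_\infty+\operatorname{Lip}(g)$, and let
$$\operatorname{d}(\nu,\nu'):=\sup_{\|g\|\le1}\int g\,d(\nu-\nu').$$
We call $\Psi(x,y):=\int g\,d\nu_{x,y}$ a *potential of size $\|g\|$*. We abbreviate $\Psi(x_n,x_m)$ to $\Psi(n,m)$ and $\nu_{x_n,x_m}$ to $\nu_{n,m}$. Note that
$$\|x\cos\phi+y\sin\phi\|^p=(|\cos|^p*\nu_{x,y})(\phi).$$

**Lemma 5.** *Let $r>1$ not be an even integer and let $\alpha\in(0,1]$. Let $\mu$ be a signed measure on $\mathbb T$ of total variation at most $1$, and let $g$ have $\alpha$-Hölder norm at most $1$. Then*
$$\Big|\int g\,d\mu\Big|\le C\,\big\||\cos|^r*\mu\big\|_{L^1}^{\,c},$$
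*where here $c,C$ depend only on $r$ and $\alpha$.*

**Proof:** The $j$-th Fourier coefficient of $|\cos|^r$ on $\mathbb T$ is
$$\frac{2^{-r}\,\Gamma(r+1)}{\Gamma(1+r/2+j)\,\Gamma(1+r/2-j)}.$$
By the reflection formula its modulus is at least $c(1+|j|)^{-r-1}$. Replacing $g$ by its $n$-th Fejér mean gives
$$\Big|\int g\,d\mu\Big|\le Cn^{-\alpha/2}+Cn^{r+2}\big\||\cos|^r*\mu\big\|_{L^1}.$$
Now optimize $n$. □

The next proposition says that $\nu_{n,m}$ can change along the walk only at the expense of a bounded potential.

**Proposition 6.** *For every $\delta\in(0,1/2]$ there is a potential $\Psi$ of size at most $\delta^{-C}$, depending only on $p$ and $\delta$, such that for every starting point $(n,m)$ and every stopping set $B$,*
$$\mathbb E\operatorname{d}(\nu_{N,M},\nu_{n,m})\le\delta+\mathbb E\Psi(N,M)-\Psi(n,m).$$

**Proof:** *Step 1: a nonexpansive map.* Extend any $Z:B\to K$ to the points outside $B$ by the recursion
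$$Z_{k,l}:=J_{\lambda A}\Big(\frac{\gamma_lZ_{k-1,l}+\gamma_kZ_{k,l-1}}{\gamma_k+\gamma_l}\Big),\qquad\lambda:=\frac{\gamma_k\gamma_l}{\gamma_k+\gamma_l},$$
and put $TZ:=Z_{n,m}$. We regard functions on $B$ as random variables by evaluating them at $(N,M)$. By induction,
$$\|TZ-T\tilde Z\|\le\mathbb E\|Z-\tilde Z\|.$$
The three arrays $0$, $(x_k)$ and $(x_l)$ satisfy the recursion. So, with $(x,y):=(x_n,x_m)$ and $(x',y'):=(x_N,x_M)$, we have
$$T0=0,\qquad Tx'=x,\qquad Ty'=y.$$
For a linear combination $v$ of $x,y$, let $v'$ be the same combination of $x',y'$.

*Step 2: the case of non-even $p$.* Put $v_\phi:=x\cos\phi+y\sin\phi$ and consider the potentials
$$\Psi_1:=\|x\|^p+\|y\|^p+\|x-y\|^p,\qquad\Psi_2:=\int_0^\pi\|v_\phi\|^p\,d\phi .$$
Let $\Delta_j:=\mathbb E\Psi_j(x',y')-\Psi_j(x,y)$. For $a,a'\in[0,2]$ one has $a'^p-a^p\ge pa^{p-1}(a'-a)+c|a'-a|^{\bar p}$. Hence
$$c\,\mathbb E\big|\|v'\|-\|v\|\big|^{\bar p}\le\mathbb E\|v'\|^p-\|v\|^p+C\big(\|v\|-\mathbb E\|v'\|\big)^+ .\tag{3}$$

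For $v\in\{x,y,x-y\}$ we have $\|v\|\le\mathbb E\|v'\|$ by Step 1. So (3) gives $\Delta_1\ge0$ and $\mathbb E\|v'\|\le\|v\|+C\Delta_1^c$. By Lemma 2(ii), $\|Tv'-v\|\le C\Delta_1^c$ for all $v$ on the three sides of the triangle with vertices $0,x,y$.

Each $v_\phi$ is a multiple, with factor at most $2$, of a difference of two such points. Therefore $\|v_\phi\|\le\mathbb E\|v_\phi'\|+C\Delta_1^c$. Put $\Delta:=\Delta_1+\Delta_2^+$. Integrating (3) over $\phi$ yields
$$\Delta_2\ge-C\Delta_1^c,\qquad\mathbb E\int_0^\pi\big|\|v'_\phi\|-\|v_\phi\|\big|\,d\phi\le C\Delta^c.\tag{4}$$
If $p$ is not even, then (4), Lemma 5 and Jensen's inequality give
$$\mathbb E\operatorname{d}(\nu_{x',y'},\nu_{x,y})\le C\Delta^c.$$
In this case we set $\Psi_3:=0$.

*Step 3: the case of even $p\ge4$ and $K=X$.* The integrand in (4) is Lipschitz in $\phi$, so its expectation is at most $C\Delta^c$ for each $\phi$. Apply Lemma 2(ii) on the segments from $0$ to the side $[x,y]$. It follows that on the whole triangle
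$$\|Tv'-v\|\le C\Delta^c,\qquad\big|\mathbb E\|v'\|^p-\|v\|^p\big|\le C\Delta^c.$$
Let $\rho^2>0$ be any upper bound for these errors. We may assume $\rho\le1$, as the estimates below are trivial otherwise.

Put $o:=(x+y)/3$. For a function $w'$ from $B$ to the unit ball, define $w$ by $T(o'+\rho w')=o+\rho w$. Then $\|w\|\le\mathbb E\|w'\|+\rho$. For $v\in\{\pm x/3,\pm y/3\}$ the point $o-v$ lies in the triangle, so
$$\|v+\rho w\|\le\mathbb E\|v'+\rho w'\|+\rho^2 .$$
Write $v^*:=|v|^{p-2}v$ coordinatewise, and take $p$-th powers. Convexity on the left and Taylor's formula on the right give
$$\langle v^*,w\rangle\le\mathbb E\langle v'^*,w'\rangle+C\rho.$$
Both signs of $v$ are allowed. So $f_\phi:=x^*\cos\phi+y^*\sin\phi\in\ell^q$ and its primed analogue satisfy
$$\mathbb E\langle f'_\phi,w'\rangle\le\|f_\phi\|_q\,\mathbb E\|w'\|+C\rho .$$
Let $w'$ be a unit vector norming $f_\phi'$ where $\|f'_\phi\|_q>\|f_\phi\|_q$, and $0$ elsewhere. This gives $\mathbb E(\|f'_\phi\|_q-\|f_\phi\|_q)^+\le C\Delta^c$.

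The function $\Psi_3:=-\int_0^\pi\|f_\phi\|_q^q\,d\phi$ is a constant multiple of $\sum_i(|x(i)|^{2p-2}+|y(i)|^{2p-2})^{q/2}$, so it is a potential. With $\Delta_3$ defined as before, we obtain
$$\mathbb E\int_0^\pi\big|\|f'_\phi\|_q^q-\|f_\phi\|_q^q\big|\,d\phi\le\Delta_3+C\Delta^c .$$
The inverse of $a\mapsto|a|^{p-2}a$ is Hölder continuous. So for $\|g\|\le1$, the integral $\int g\,d\nu_{x,y}$ equals the integral of a function of bounded $\frac1{p-1}$-Hölder norm against the measure $\nu_{x^*,y^*}$ formed with exponent $q$. Since $1<q<2$, Lemma 5 applies.

*Step 4: combining the potentials.* In both cases we have shown
$$\Delta_1\ge0,\qquad\Delta_2^+\le\Delta_2+C\Delta_1^c,\qquad\Delta_3^+\le\Delta_3+C\Delta^c,$$
$$\mathbb E\operatorname{d}(\nu_{x',y'},\nu_{x,y})\le C(\Delta+\Delta_3^+)^c .$$
For $\zeta\in(0,1/2]$ and $a\ge0$ one has $Ca^c\le\zeta+\zeta^{-C'}a$, with $C'$ depending only on $p$. Apply this to the last estimate, then to the bound for $\Delta_3^+$, then to the bound for $\Delta_2^+$. Choose $\zeta$ each time so that the resulting additive error is at most $\delta/3$. We get
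$$\mathbb E\operatorname{d}(\nu_{x',y'},\nu_{x,y})\le\delta+R_1\Delta_1+R_2\Delta_2+R_3\Delta_3,$$
where $0<R_j\le\delta^{-C}$ depend only on $p$ and $\delta$. Take $\Psi:=\sum_jR_j\Psi_j$. □

Now fix a coordinate $i$ and $\varepsilon\in(0,1/2]$, and put
$$\xi_n:=x_n(i),\qquad\delta:=\varepsilon^6/40.$$
We call a quantity *polynomial* if it is at most $\varepsilon^{-C}$. Through Proposition 10 we consider a finite sequence $x_0,\dots,x_{n^*}$ with
$$\|x_0\|^p-\|x_{n^*}\|^p\le\eta .\tag{5}$$
Here $\eta$ is a power of $\varepsilon$ whose exponent depends only on $p$ and is large enough for the proofs of Lemma 7 and Proposition 10. By Lemma 2(i), $|\xi_n-\xi_{n-1}|\le C\eta^{1/\bar p}$, and we may assume this is at most $\varepsilon$.

An interval of indices $[k,l]$ is a *crossing* if
$$\xi_l\ge\xi_k+\varepsilon\qquad\text{and}\qquad\xi_n\ge\varepsilon\ \text{ for }k\le n\le l.$$
Its *width* is $t_l-t_k$.

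**Lemma 7.** *There is a potential $\Psi$ of polynomial size, depending only on $p$ and $\varepsilon$, such that the walk from any $(l,m)$ to a level $k\le l$ satisfies*
$$\mathbb E\Psi(N,M)-\Psi(l,m)\ge-\delta,$$
*and, if $[k,l]$ is a crossing,*
$$\mathbb E\Psi(N,M)-\Psi(l,m)\ge\mathbb E|\xi_l\xi_M-\xi_N\xi_m|-\delta .$$

**Proof:** Let $[k,l]$ be a crossing. At each point $(n,n')$ of the walk, $\nu_{n,n'}$ has an atom of mass at least $\varepsilon^p$ at $\omega(n,n'):=\arctan(\xi_{n'}/\xi_n)$.

Divide each of the two arcs of length $\delta/4$ adjacent to $\omega(l,m)$ into $\lceil C\varepsilon^{-p}\rceil$ parts of equal length $a$. For $C$ large, each arc has a part of $\nu_{l,m}$-measure at most $\varepsilon^p/4$; select one in each. Call $(n,n')$ *marked* if $k\le n\le l$ and $\omega(n,n')$ lies in the middle half of a selected part. Testing against the distance to the complement of that part gives
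$$\operatorname{d}(\nu_{n,n'},\nu_{l,m})\ge\beta:=\varepsilon^pa/16$$
at marked points.

For $\eta$ small, one step of the walk changes $\omega$ by less than $a/2$. So $\omega$ cannot move by $\delta/4$ unless the walk visits a marked point. Let $P$ be the probability of such a visit. Since $|\xi_l\xi_M-\xi_N\xi_m|\le2|\sin(\omega(N,M)-\omega(l,m))|$, we get
$$\mathbb E|\xi_l\xi_M-\xi_N\xi_m|\le\delta/2+2P.$$

Let $\Psi_0$ be the potential of Proposition 6 for $\delta_0:=\beta\delta/8$. Apply that proposition to the walk stopped also at marked points, and then to its continuation to level $k$. This gives
$$\beta P\le2\delta_0+\mathbb E\Psi_0(N,M)-\Psi_0(l,m).$$
Hence $\Psi:=2\Psi_0/\beta$ satisfies the second inequality. The first follows directly from Proposition 6. □

From now on $\Psi$ denotes this potential, and $\Lambda\ge1$ is a polynomial bound both for its size and for $|\Psi|$.

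Let $\mathcal H$ be the Hilbert space of functions of $(j,r)$, where $j$ is a coordinate and $r\in\mathbb R$, with counting measure in $j$ and measure $p|r|^{p-1}dr$ in $r$. Let $\Phi x\in\mathcal H$ be the indicator of the set of $(j,r)$ with $r$ between $0$ and $x(j)$. Then $\|\Phi x\|_{\mathcal H}^2=\|x\|^p$, and
$$\langle\Phi x,\Phi y\rangle=\sum_{x(j)y(j)>0}\min\{|x(j)|,|y(j)|\}^p$$
is a potential of size at most $C$.

**Lemma 8.** *Let $F^+$ and $F^-$ be the averages of $\Phi x_{n(t)}$ over two subintervals of $(0,t_{n^*}]$, and let $\|y\|\le1$. The averages of $\Psi(x_{n(t)},y)$ over these intervals differ by at most $C\Lambda(\eta+\|F^+-F^-\|_{\mathcal H}^c)$.*

**Proof:** Let $g$ be the function defining $\Psi$, and put
$$\psi(r,s):=(r^2+s^2)^{p/2}g(\arg(r,s))-g(0)|r|^p.$$
Treating $|r|\le|s|$ and $|r|\ge|s|$ separately, one finds
$$|\partial_r\psi(r,s)|\le C\Lambda|s|(|r|+|s|)^{p-2}\qquad\text{for almost all }r.$$
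By (5), the term $g(0)|r|^p$ contributes at most $\Lambda\eta$ to the difference of the averages. The rest equals
$$\sum_j\int\operatorname{sgn}(r)\,\partial_r\psi(r,y(j))\,(F^+-F^-)(j,r)\,dr .$$

Let $\lambda\in(0,1/2]$. The region $|r|\le\lambda|y(j)|$ contributes at most $C\Lambda\lambda$, because $|F^+-F^-|\le1$. So does the region $|r|\ge|y(j)|/\lambda$, because there $|\partial_r\psi|\le C\Lambda\lambda|r|^{p-1}$. On the remaining region, the Cauchy–Schwarz inequality gives the bound $C\Lambda\lambda^{-C}\|F^+-F^-\|_{\mathcal H}$. Now optimize $\lambda$. □

**Proposition 9.** *For every $h>0$, the number of pairwise disjoint crossings with widths in $[h,2h]$ is polynomial, uniformly in $h$.*

**Proof:** Suppose there are $Q$ of them. By Proposition 3, $\sigma_n\le6h/\varepsilon$ at the end of the last one. Split them into $R$ consecutive groups of $\lfloor Q/R\rfloor$ crossings, where $R$ is a polynomial to be chosen.

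On the segment spanned by one of the groups, the squared step sizes sum to at most $36h^2/(\varepsilon^2R)$. Pass to this segment, so that $\sigma\le6h/(\varepsilon\sqrt R)$. Put $L:=\lceil\varepsilon^{-4}\rceil$ and $H:=Lh$, and discard the last $L$ crossings of the group. Up to the end of the remaining ones we can define
$$G(n):=\frac1H\int_0^H\Psi\big(n,n(t_n+s)\big)\,ds .$$

For $k\le l$ apply Lemma 4(i) with $W=(t_l,t_l+H]$ and $W'=(t_k,t_k+H]$. For a large enough polynomial $R$, Lemma 7 and (2) give
$$G(k)-G(l)\ge-2\delta.$$
If $[k,l]$ is a crossing, they give
$$G(k)-G(l)\ge\mathbb E|\xi_l\xi_M-\xi_N\xi_{n(U)}|-2\delta .$$

To bound this expectation from below, put $h_1:=t_l-t_k$ and $w(s):=(\xi_k/\xi_l)^{s/h_1}$. On $[0,\infty)$ we have $0<w\le1$ and $|w'|\le1/(\varepsilon h)$. On the event $U'\in W'$ the integrand is at least
$$w(U-t_l)\big(\xi_l|\xi_{n(U')}|-\xi_k|\xi_{n(U)}|\big).$$
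In the first term replace $w(U-t_l)$ by $w(U'-t_k)$, and then the law of $U'$ by the uniform law on $W'$. By Lemma 4(i) the total error is at most $C\sigma/(\varepsilon h)+C\sqrt{\sigma/H}$, which is at most $\delta$ for a large enough polynomial $R$.

Since $\xi_kw(s)=\xi_lw(s+h_1)$, the resulting expression is
$$\frac1H\int_0^Hw(s)\big(\xi_l|\xi_{n(t_k+s)}|-\xi_k|\xi_{n(t_l+s)}|\big)ds=\frac{\xi_l}H\Big(\int_0^{h_1}-\int_H^{H+h_1}\Big)w(s)|\xi_{n(t_k+s)}|\,ds .$$
On $[0,h_1]$ we have $\xi_lw(s)\ge\varepsilon$ and $\xi_{n(t_k+s)}\ge\varepsilon$. For $s\ge H$ we have $w(s)\le(1-\varepsilon)^{L/2}\le\varepsilon^2/2$. So the expression is at least $\varepsilon^2/(2L)\ge10\delta$.

Thus $G$ drops by at least $7\delta$ over each crossing and rises by at most $2\delta$ between consecutive ones. As $|G|\le\Lambda$, we get $\lfloor Q/R\rfloor-L\le\Lambda/\delta$. □

**Proposition 10.** *There is a polynomial integer $j_0$ with the following property. If there is a crossing of width $h^*$, then the number of pairwise disjoint crossings of width at most $h:=2^{-j_0}h^*$ is polynomial.*

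**Proof:** Call crossings of width at most $h$ *narrow*. We fix $j_0$ at the end.

*Step 1: comparison with the wide crossing.* Let $[k^*,l^*]$ be the crossing of width $h^*$, and put
$$W:=(t_{k^*},t_{l^*}],\qquad H^*:=\frac{\delta h^*}{4\Lambda},\qquad G(n):=\frac1{h^*}\int_W\Psi(n,n(u))\,du .$$
Let $k\le l$ with $t_l-t_k\le H^*$, and apply Lemma 4(ii). The average $\bar\xi$ of $\xi_{n(u)}$ over $W$ is at least $\varepsilon$. So if $[k,l]$ is a crossing, then
$$\mathbb E|\xi_l\xi_M-\xi_N\xi_{n(U)}|\ge(\xi_l-\xi_k)\bar\xi-4H^*/h^*\ge\varepsilon^2-\delta .$$
By Lemma 7 and (2),
$$G(k)-G(l)\ge-2\delta\ \text{ in general},\qquad G(k)-G(l)\ge\varepsilon^2-3\delta\ \text{ for crossings}.\tag{6}$$
In particular, a time interval of length $H^*$ contains at most $C\Lambda/\varepsilon^2$ disjoint crossings.

We shall have $h\le H^*/2$. Losing a polynomial factor, we may therefore keep only narrow crossings whose starting times are more than $H^*/2$ apart. By Proposition 3, $\sigma_n\le3h/\varepsilon$ up to the end of the last of these. Discard the first and the last, and let $s_1<\dots<s_Q$ be the starting times of the others. It suffices to bound $Q$.

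*Step 2: every narrow crossing is visible on many scales.* For an integer $j_1$ chosen below, put $H_j:=2^{j-j_1-1}H^*$ for $0\le j\le j_1$. Define
$$F_j(t):=\frac1{H_j}\int_t^{t+H_j}\Phi x_{n(u)}\,du,\qquad e_j(t):=\|F_j(t)\|_{\mathcal H}^2\in[0,1].$$

Let $[k,l]$ be one of the selected crossings, let $s=t_k$, and let $j<j_1$. Suppose that $h/H_0$ is at most a suitable power of $\varepsilon$. By (6),
$$G(n(t))\ge G(k)-2\delta\ \text{ on }(s-H_j,s],\qquad G(n(t))\le G(l)+2\delta\ \text{ on }(t_l,s+H_j].$$
So the averages of $G(n(t))$ over $(s-H_j,s]$ and $(s,s+H_j]$ differ by at least
$$\varepsilon^2-7\delta-2\Lambda h/H_0\ge\varepsilon^2/2.$$
Now apply Lemma 8, with $\eta$ so small that $C\Lambda\eta\le\varepsilon^2/4$. It gives
$$\tfrac14\|F_j(s)-F_j(s-H_j)\|_{\mathcal H}^2\ge\beta,$$
where $1/\beta$ is polynomial and independent of $j_0$ and $j_1$.

By the parallelogram law, the left side equals $\frac12e_j(s)+\frac12e_j(s-H_j)-e_{j+1}(s-H_j)$. Hence
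$$\beta\le e_j(s)-e_{j+1}(s)+|e_j(s-H_j)-e_j(s)|+|e_{j+1}(s-H_j)-e_{j+1}(s)|.\tag{7}$$

*Step 3: on each scale, $e_j$ varies little.* Let $\Psi^*$ be the potential of Proposition 6 for a parameter $\delta^*$, and let $\Lambda^*\le(\delta^*)^{-C}$ bound $|\Psi^*|$. Let $E_j(t)$ be the average of $\Psi^*(n(s),n(u))$ over $s,u\in(t,t+H_j]$. Note that $e_j(t)$ is the same average of the potential $\langle\Phi\,\cdot,\Phi\,\cdot\rangle$.

Work on the initial segment on which $\sigma\le3h/\varepsilon$. For $t'\le t$ and each $s\in(t,t+H_j]$, apply Lemma 4(i) with $W=(t,t+H_j]$ and $s'=s-(t-t')$. Use Proposition 6 and (2), and average over $s$. This gives
$$c\,|e_j(t')-e_j(t)|\le2\delta^*+E_j(t')-E_j(t),\tag{8}$$
provided that $C(1+\Lambda^*)\sqrt{h/(\varepsilon H_0)}\le\delta^*$.

Sum (8), for the scales $j$ and $j+1$, along the increasing sequence
$$s_1-H_j,\ s_1,\ s_2-H_j,\ s_2,\ \dots,\ s_Q-H_j,\ s_Q.$$
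The terms $E_j$ and $E_{j+1}$ telescope. So the last two terms of (7), summed over $s=s_1,\dots,s_Q$, are at most $C(Q\delta^*+\Lambda^*)$. The first two terms of (7) telescope in $j$. Averaging (7) over $s$ and $j$ therefore yields
$$\beta\le\frac1{j_1}+C\delta^*+\frac{C\Lambda^*}Q .$$

Choose $j_1:=\lceil4/\beta\rceil$ and $\delta^*:=\beta/(4C)$. Then $Q\le2C\Lambda^*/\beta$, which is polynomial. All the conditions on $h$ ask only that $h/H_0$ be at most a fixed power of $\varepsilon$. They hold for $j_0=j_1+\lceil C\log(1/\varepsilon)\rceil$ with $C$ large, and this $j_0$ is polynomial. □

**Theorem 11.** *Let $1<p<\infty$, $p\ne2$. There are constants $C_p$ and $\kappa_p$ with the following property. Assume (H), let $0\in Az$, and let $(x_n)$ be given by $(*)$ with arbitrary $\gamma_n>0$ and $\|x_0-z\|\le b$. Then for every coordinate $i$ and every $\varepsilon>0$, the sequence $(x_n(i))_n$ has at most*
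$$C_p\,(b/\varepsilon)^{\kappa_p}$$
*$\varepsilon$-fluctuations.*

**Proof:** By translating and scaling we may assume $z=0$ and $b=1$. It suffices to give a polynomial bound for the $6\varepsilon$-fluctuations, where $\varepsilon\le1/2$, on any finite initial segment.

Every such fluctuation passes across one of the intervals $\pm[j\varepsilon,(j+1)\varepsilon]$ with $2\le j<1/\varepsilon$. The sequence $(-x_n)$ is the PPA of the operator $v\mapsto-A(-v)$, which also satisfies (H). Between two downward passages there is an upward one. So it is enough to bound the number of upward passages across one interval $[\alpha,\alpha+\varepsilon]$ with $\alpha\ge2\varepsilon$. We take each passage to be minimal, so that its interior values lie in $(\alpha,\alpha+\varepsilon)$.

Divide the indices into at most $1+1/\eta$ consecutive blocks, each satisfying (5). At most $1/\eta$ passages fail to lie within a block. Within a block all steps are at most $\varepsilon$, so the passages there are pairwise disjoint crossings.

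Let $h^*$ be their largest width in a given block. By Proposition 10, polynomially many have width at most $2^{-j_0}h^*$. The others fall into $j_0$ classes of the kind treated in Proposition 9. Since $j_0$ and $1/\eta$ are polynomial, so is the total. □

**Corollary 12.** *In the situation of Theorem 11, suppose that the part of each $x_n$ outside a fixed set of $d$ coordinates has norm at most $\varepsilon/4$. Then $(x_n)$ has at most*
$$B:=\big\lfloor C_p\,d\,(2b\,d^{1/p}/\varepsilon)^{\kappa_p}\big\rfloor$$
*$\varepsilon$-fluctuations in norm. Consequently, for every $g:\mathbb N\to\mathbb N$ and $\tilde g(n):=n+g(n)$,*
$$\exists n\le\tilde g^{(B)}(0)\ \ \forall k,l\in[n,n+g(n)]\ \ \big(\|x_k-x_l\|<\varepsilon\big).$$

**Proof:** An $\varepsilon$-fluctuation in norm is an $\varepsilon/(2d^{1/p})$-fluctuation of one of the $d$ coordinates. For the second claim, one of the $B+1$ intervals $[\tilde g^{(j)}(0),\tilde g^{(j+1)}(0)]$, $0\le j\le B$, contains no $\varepsilon$-fluctuation. □

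The assumption of Corollary 12 is automatic in dimension $d$. If $K$ is boundedly compact, it holds for every $\varepsilon$ with a suitable $d$. In contrast to Theorem 12 of [11], the rate does not involve $(\gamma_n)$.

**Corollary 13.** *In the situation of Theorem 11, $(x_n)$ converges weakly, and its limit is a zero of $A$ if $\sum\gamma_n=\infty$. For $x_0\in\overline{D(A)}$, the bound of Theorem 11 also holds for the orbit of $x_0$ under the semigroup generated by $-A$.*

**Proof:** The sequence is bounded and each coordinate converges. So it has a weak limit $w\in K$.

Let $v:=J_Aw$, so that $w-v\in Av$, and write $y^*:=|y|^{p-1}\operatorname{sgn}y$ coordinatewise. Convexity and accretivity give
$$p\gamma_n\langle(x_n-v)^*,w-v\rangle\le\|x_{n-1}-v\|^p-\|x_n-v\|^p .$$
The pairing on the left tends to $\|w-v\|^p$, while the right side telescopes. So $\sum\gamma_n=\infty$ forces $w=v$, that is, $0\in Aw$.

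By the Crandall–Liggett theorem [7], the semigroup orbit at time $t$ is the limit of $J_{\gamma A}^{\lfloor t/\gamma\rfloor}x_0$ as $\gamma\to0$. Apply Theorem 11 with $\varepsilon'<\varepsilon$, pass to the limit in $\gamma$, and let $\varepsilon'\uparrow\varepsilon$. □

**Remark 14.** (i) *The restrictions on $p$ are necessary.* Let $p$ be even. The norm of the vector $(\cos(\phi-\pi j/p))_{0\le j<p}$ does not depend on $\phi$, so these vectors span a Euclidean plane $K$ in $\ell^p$.

The rotation $A$ of $K$ by $\pi/2$ is accretive, and $R(I+\lambda A)=K$. Its resolvent $J_{\gamma A}$ rotates by $-\arctan\gamma$ and contracts by the factor $(1+\gamma^2)^{-1/2}$. For $\gamma_n=1/n$ and $x_0\ne0$, the first coordinate has infinitely many fluctuations of a fixed size. For $\gamma_n\equiv1$ and the operators $aA$, their number is unbounded as $a\downarrow0$. If $p=2$, the operator extends by zero on $K^\perp$ to an m-accretive one.

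(ii) *Polynomial growth cannot be avoided.* Let $P$ be the cyclic shift in dimension $d$, let $A=I-P$ and $\gamma_n\equiv1$, and let $x_0$ be the normalization of $(\cos(2\pi j/d))_j$.

Each step multiplies the amplitude by $1-O(d^{-2})$ and shifts the phase by an amount of order $1/d$. So the first $d^2$ steps contain at least $cd$ fluctuations of size $c$ in norm, and as many of size $cd^{-1/p}$ in each coordinate. Hence $\kappa_p\ge p$, and any bound as in Corollary 12 must grow at least linearly in $d$.
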